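# The Exact Asymptotic Cost of Stochastic Point Location When the Point Moves

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stochastic point location (SPL), a learning mechanism (LM) seeks an unknown point using directional responses that are correct with probability $p$. Hierarchical schemes were proposed in order to follow a point that moves, but their tracking ability was assessed by simulation. We determine the best tracking that is asymptotically possible. Let the point follow any path, fixed in advance, for $T$ steps in a compact convex set of diameter 1, and let the $r$th powers of its step lengths sum to at most $V$. For fixed dimension, $r\ge1$ and $1/2<p<1$, as $V\to\infty$ and $T/V\to\infty$, the minimax expected sum of the $r$th powers of the errors is $(1+o(1))V(c_r\ln(T/V)/D)^r$. Here $D=(2p-1)\ln(p/(1-p))$, and $c_r$ is explicit, with $c_1=1$ and $c_2=2/\pi$. The leading term does not depend on the dimension. It is unchanged if the LM may ask arbitrary noisy yes/no questions about the path so far, so no error-correcting code can improve it. It is also unchanged if the LM only sees noisy signs of directional derivatives of smooth, strongly convex functions with a known bound on their condition number. A deterministic scheme that knows $T$ but not $V$ attains the leading term within any factor greater than 1.**

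***Index Terms*—Dynamic regret, hierarchical search, nonstationary environments, stochastic point location, tracking.**

## I. Introduction

A learner in a changing environment must be accurate while the environment rests and quick when it moves. Yazidi, Granmo, Oommen and Goodwin [1] addressed this conflict with hierarchical stochastic searching on the line (HSSL), a random walk on a tree of intervals. They proved convergence to a fixed point when $p$ exceeds the golden ratio conjugate, and showed experimentally that the walk recovers quickly after a switch. This paper asks how well any scheme can follow a point that moves arbitrarily.

1) *The tracking problem:* Let $X\subset\mathbb R^d$ be compact and convex, with diameter 1, and fix $r\ge1$. A path $\lambda_1,\dots,\lambda_T\in X$ is fixed in advance. Its *variation* is $\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|^r$. At time $t$ the LM chooses a point $x_t\in\mathbb R^d$ and a unit vector $u_t$, and receives a response $+$ or $-$. Its *cost* is $\sum_t\|x_t-\lambda_t\|^r$. Thus every point at which it asks is also charged as its estimate.

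2) *The Oracle:* Fix $p\in(1/2,1)$ and $\alpha\in[0,1)$, and put $q=1-p$. The question $(x,u)$ is *decisive* at time $t$ if
$$|\langle u,\lambda_t-x\rangle|>\alpha\|\lambda_t-x\|.$$
A *$(p,\alpha)$-Oracle* answers each decisive question with the sign of $\langle u,\lambda_t-x\rangle$, with conditional probability at least $p$ given the past. Its other responses are unrestricted. The *plain Oracle* takes this sign for every question, counting zero as $+$, and flips it independently with probability $q$. The classical SPL is the plain Oracle with $X=[0,1]$.

3) *The result:* Let $E^*(T,V)$ be the infimum, over randomized LMs, of the worst expected cost over $(p,\alpha)$-Oracles and paths of variation at most $V$. Put
$$D=(p-q)\ln\frac pq,\qquad c_1=1,\qquad c_r=\frac{r\sin(\pi/r)}{\pi(r-1)^{1/r}}\quad(r>1).$$
For fixed $d,r,p,\alpha$, we prove that as $V\to\infty$ and $T/V\to\infty$,
$$E^*(T,V)=(1+o(1))\,V\left(\frac{c_r\ln(T/V)}{D}\right)^r. \tag{1}$$
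Theorem 1 gives the upper bound and Theorem 2 the lower bound.

4) *The SPL and coding:* The authors of [1] suggested combining their search with error-correcting codes. Our lower bound allows arbitrary yes/no questions about the path so far. Hence directional questions already match, to first order, the best causal feedback code.

5) *The SPL and optimization:* The SPL was conceived as optimization from directional information alone. Corollary 1 gives the exact asymptotic regret of such optimization for changing, smooth, strongly convex criteria.

## II. Prior Art and Existing Solutions

The work closest to ours falls into four groups.

1) Oommen [2] introduced the SPL and solved it by a nearest-neighbor walk. Later papers treated deceptive Oracles [3], varying effectiveness [4], changing targets [5], adaptive steps [6] and a symmetric form of the HSSL [7]. We know of no minimax tracking bound in this literature.

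2) Noisy search for a *fixed* point goes back to Burnashev and Zigangirov [8]. Feige *et al.* [9] analyzed a tree walk with backtracking. Sharp query bounds are known [10], [11], and their leading term is governed by channel capacity.

3) Paes Leme *et al.* [12] studied a moving point on the line with *noiseless* comparisons. Emamjomeh-Zadeh *et al.* [13] bounded the *number of mistakes* against a target that moves in a graph, under noisy feedback. Gafni *et al.* [14] studied the minimax tracking of a piecewise constant mean from real-valued samples.

4) With exact gradients of smooth, strongly convex criteria, the dynamic regret is bounded linearly in the path length [15]. Given several gradients per step, it is also bounded linearly in the sum of squared step lengths [16].

To our knowledge, (1) is new even for $d=r=1$.

## III. Detection Delay and Its Price

### A. Prior and New Mathematical Tools

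1) *Tools from the prior art:* The relation between detection delay and Kullback–Leibler divergence is due to Lorden [17], and our change of measure is of the kind used by Lai [18]. The constant $D$ also governs the confirmation phase of feedback codes [19], [20]. Expanding and contracting a scale is the idea behind adaptive delta modulation [21] and zooming quantizers [22]. The constant $c_r$ is the norm of integration on $L^r[0,1]$, due to Schmidt [23].

2) *What is added here:* Our scheme converts evidence into growth of the scale at nearly the full rate $D$, and spends only a small fraction of its time on locating the point. A single potential function then charges the error to the movement, at all scales at once and with the sharp constant. A self-adjusting resolution removes the need to know $V$.

### B. The Constant $c_r$

Roughly, a point that has been at rest can move unnoticed for $\ln(T/V)/D$ steps. The next lemma measures the harm that it can do in that time.

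*Lemma 1:*

(a) Over increasing $C^1$ maps $\varphi$ of $[0,1]$ onto itself, $\sup\int\varphi^r\big/\int(\varphi')^r\ge c_r^r$.

(b) For every $\eta>0$ there is $G=G(r,\eta)$ with the following property. For each $\tau>0$, with $\Gamma=(1+\eta)c_r\tau$, some function $g$ on $[0,\tau]$ satisfies $g(0)=0$, $1\le g'\le G$, $0\le g''\le G/\tau$, and
$$r\,g(\rho)\,x^{r-1}y\le\Gamma^ry^r+(g'(\rho)-1)x^r\qquad(x,y\ge0). \tag{2}$$

*Proof:* For $r=1$, let $\varphi$ rise steeply near 0, and take $g(\rho)=\rho$. Now let $r>1$.

(a) Define $\varphi$ by $\varphi(0)=0$ and $(r-1)c_r^r(\varphi')^r+\varphi^r=1$. Since $\int_0^1(1-y^r)^{-1/r}dy=\pi/(r\sin(\pi/r))$, it reaches 1 at time 1, where $\varphi'=0$. Differentiation gives $c_r^r((\varphi')^{r-1})'=-\varphi^{r-1}$. Multiplying by $\varphi$ and integrating by parts gives $\int\varphi^r=c_r^r\int(\varphi')^r$.

(b) Let $\gamma(0)=0$ and $\gamma'=1+(r-1)\gamma^{r/(r-1)}$. This solution is finite before the time
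$$\int_0^\infty\frac{dy}{1+(r-1)y^{r/(r-1)}}=\frac1{c_r}.$$
Put $g(\rho)=\Gamma\gamma(\rho/\Gamma)$. The derivative bounds hold because $\rho/\Gamma\le1/((1+\eta)c_r)$. Inequality (2) is Young's inequality for the product of $\Gamma y$ and $g(\rho)x^{r-1}/\Gamma$. ∎

## IV. Solution: Climbing Quickly and Descending Cautiously

The LM keeps a center $c\in X$, a scale $s\le2$ and a floor $\varepsilon\le s$. These correspond to the node, level and resolution of the HSSL.

### A. Definitions

Fix $\eta\in(0,1/10)$ and $T\ge3$.

**Directions.** Choose $\beta\in(\alpha,1]$ and a finite set $U$ of unit vectors such that every $v$ has some $u\in U$ with $\langle u,v\rangle\ge\beta\|v\|$. We call such a $u$ *aligned* with $v$. When $\alpha=0$, the $2d$ signed coordinate directions suffice. Put
$$\theta=(\beta-\alpha)/8,\qquad R=\theta^{-2},\qquad K=2R^2.$$
Since $\beta-2\theta>\alpha(1+2\theta)$, whenever $u$ is aligned with $v\ne0$,
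$$\|v'-v\|\le2\theta\|v\|\ \Longrightarrow\ \langle u,v'\rangle>\alpha\|v'\|. \tag{3}$$

**Probes.** The *probe* at scale $\sigma$ in direction $u$ is the question $(c+\sigma u/\theta,\,u)$.

**Batches.** Choose $p_1\in(1/2,p)$ with $\mathrm{KL}(p_1\|q)>(1-\eta)D$, where KL is the binary divergence. This is possible because $\mathrm{KL}(p\|q)=D$. A *batch* repeats a probe $m$ times, and *succeeds* if at least $p_1m$ responses are $+$. Put
$$M=\exp((1-\eta)Dm/r).$$

**Votes.** A *vote* repeats a question $jm$ times and takes the majority, where $j=\lceil2D/(p-1/2)^2\rceil$. Ties count as $+$.

**Candidates.** Fix a finite subset $Y$ of the ball of radius $K$ about the origin, such that every point of that ball is within $\theta/16$ of $Y$.

### B. Structure of a Block

Time is divided into blocks, each with three phases.

1) *Climb.* Start at scale $\sigma=s$ with the first direction of $U$, and run $k$ batches. After a success, replace $\sigma$ by $\min(M\sigma,2)$ and keep the direction. After a failure, pass cyclically to the next direction. Let $\hat s$ be the final scale.

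2) *Guard.* For each $u\in U$, vote on the probe at scale $2R\hat s$.

3) *Tournament.* For each unordered pair $y,y'\in c+\hat sY$ with $\|y-y'\|\ge\hat s/8$, vote on $((y+y')/2,u)$, where $u$ is aligned with $y'-y$. The result $+$ defeats $y$, and the result $-$ defeats $y'$.

The number $Q$ of votes does not depend on $k$ or $m$, and a block has $n=(k+Qj)m$ steps. Fix $k$ so that $k-|U|\ge(1-\eta)(k+Qj)$. Then
$$M^{k-|U|}\ge e^{\nu n},\qquad\text{where }\nu=(1-\eta)^2D/r. \tag{4}$$
The integer $m$, and then a constant $H\ge2^r$, will be taken sufficiently large.

### C. Mapping Responses to Transitions

The scheme starts at any $c\in X$, with $s=2$ and $\varepsilon^r=\zeta$, where $\zeta=(\ln T)/T$. After each block it applies Table I.

**Table I. Decision table for the next center and scale**

| Condition | Next center $c'$ | Next scale $s'$ |
|---|---|---|
| All guard votes are $-$, and some candidate is undefeated | Projection onto $X$ of the first such candidate | $\max(\hat s/2,\varepsilon)$ |
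| Otherwise | $c$ | $\hat s$ |

It then updates the floor by
$$(\varepsilon')^r=(1-\zeta)\varepsilon^r+\zeta s^r/H. \tag{5}$$
Since $\varepsilon'\le\max(\varepsilon,s/2)\le s'\le\hat s$, the relation $\varepsilon\le s\le2$ is preserved.

### D. Analysis of the Solution

*Theorem 1:* Fix $d$, $r\ge1$, $p\in(1/2,1)$, $\alpha\in[0,1)$ and $\eta_0>0$. There are choices of $\eta,m,H$ and a constant $C$, all independent of $T$ and $V$, with the following property. For $T\ge3$, $1\le V\le T$, every path of variation at most $V$ and every $(p,\alpha)$-Oracle, the expected cost of the scheme is at most
$$(1+\eta_0)V\left(\frac{c_r\ln(T/V)}D\right)^r+C(V+\ln T). \tag{6}$$

We first study one block, conditionally on its past. Let $\lambda$ and $\lambda'$ be the positions of the point at the start of this block and of the next. Let $w$ be the sum of the $n$ intervening step lengths, and $W$ the sum of their $r$th powers, so that $w^r\le n^{r-1}W$. Put
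$$a=\|\lambda-c\|,\qquad a'=\|\lambda'-c'\|,\qquad b=a+w.$$
The point stays within $b$ of $c$, and all questions are asked within $K\hat s$ of $c$. The cost of the block is therefore at most
$$\ell=n(b+K\hat s)^r.$$
Call the block *quiet* if $w\le\theta\max(a,s)/(16K)$. As the path is fixed, this is determined when the block starts.

In Lemmas 2–4, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They are uniform in the state, the path, the Oracle and the parameter $\tau$ introduced below. Constants written $C$ are uniform in the same sense, but may depend on $m$.

*Lemma 2:*

(a) If the scale is $\sigma\ge b$ at some stage of the climb, the conditional expectation of $\hat s^r$ at that stage is at most $(1+o(1))\sigma^r$.

(b) In a quiet block, $\Pr(a>R\hat s\text{ and }\hat s<e^{\nu n}s)=o(1)$.

(c) In a quiet block, given the climb, with probability at least $1-QM^{-4r}$ one of the following occurs:

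- a *lock*: the first row of Table I is used, and $a'\le s'/2$;
- a *hold*: the second row is used, and $a>R\hat s$.

We call any other outcome a *fault*.

*Proof:* Let $u^*$ be aligned with $\lambda-c$. We use two facts.

- If $b\le\sigma$, every probe at scale $\sigma$ is decisive throughout the block, with correct answer $-$. This is (3) with $v=\sigma u/\theta$ and $v'=v+c-\lambda_t$.
- If the block is quiet and $s\le\sigma\le a/R$, the probe at scale $\sigma$ in direction $u^*$ is decisive throughout, with correct answer $+$. This is (3) with $v=\lambda-c$, because $w+\sigma/\theta\le2\theta a$.

(a) By the first fact and Chernoff's bound, each remaining batch succeeds with conditional probability at most $e^{-m\mathrm{KL}(p_1\|q)}=o(M^{-r})$. It thus multiplies the expected $r$th power of the scale by at most $1+o(1)$. There are at most $k$ such batches.

(b) By the second fact, the probability that some batch in direction $u^*$ fails at a scale at most $a/R$ is $o(1)$. If none does and $a>R\hat s$, then fewer than $|U|$ batches fail. The cap of 2 is not reached, since $\hat s<a\le1$. Now (4) gives $\hat s\ge e^{\nu n}s$.

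(c) Consider a vote whose question is decisive, with one correct answer, throughout the block. By Hoeffding's inequality it errs with probability at most $e^{-4Dm}\le M^{-4r}$. Suppose that no such vote errs.

If $a\ge K\hat s$, the guard vote in direction $u^*$ is $+$, and we have a hold. If $a\le R\hat s$, then $b\le2R\hat s$ and all guard votes are $-$. It remains to show that we have a lock whenever $a<K\hat s$ and all guard votes are $-$.

In that case $w\le\theta\hat s/16$. So some candidate $y^*$ is within $\theta\hat s/8$ of every position from $\lambda$ to $\lambda'$. Each tournament question involving $y^*$ is asked at distance at least $\hat s/16$ from it. By (3), $y^*$ wins all these votes. Thus an undefeated candidate exists, and every undefeated candidate is within $\hat s/8$ of $y^*$. Projection onto $X$ does not increase its distance from $\lambda'$, so $a'\le\hat s/4\le s'/2$. ∎

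**The potential.** Let $\tau\ge nG/\eta$, and take $g$ and $\Gamma$ from Lemma 1. The number $\tau$ is used only in the analysis. Put $h=\varepsilon e^{\nu\tau}$ and $\ln_+=\max(\ln,0)$. For $s\ge\varepsilon$, define
$$\rho(a,s)=\frac1\nu\ln_+\frac{\min(a,h)}s\in[0,\tau],\qquad\Phi(a,s)=a^rg(\rho(a,s)).$$
Here $\rho$ represents the climbing time that remains.

Choose $K_1\ge(1+K)^r$ such that $(x+Ky)^r\le(1+\eta)x^r+K_1y^r$ for all $x,y\ge0$. Put $A=4K_1n$ and $B=M^{2r}$, and define
$$F(a,s)=\Phi(a,s)+\begin{cases}As^r,&a\le s/2,\\ Ba^r-As^r,&a>s/2.\end{cases}$$
For large $m$ we have $B\ge2^{r+1}A$. Then $F\ge\Phi\ge0$, and $F$ is nondecreasing in $a$. Also, $\Phi$ is nonincreasing in $s$ and vanishes when $a\le s$.

Write $F=F(a,s)$ and $F'=F(a',s')$, both with the current value of $h$, and let $\rho_b=\rho(b,s)$.

*Lemma 3:* For large $m$, in every block,
$$\Phi(b,s)-\Phi(a,s)\le\Gamma^rW+n(g'(\rho_b)-1+\eta)b^r, \tag{7}$$
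$$F'\le\Phi(b,s)+O(B)(b+\hat s)^r. \tag{8}$$

*Proof:* For $0\le x\le y$ and $\sigma\ge\varepsilon$, the bounds $g'\le G$ and $x^r\ln(y/x)\le y^r$ give
$$\Phi(y,\sigma)-\Phi(x,\sigma)\le ry^{r-1}(y-x)g(\rho(y,\sigma))+(G/\nu)y^r. \tag{9}$$
Take $(x,y,\sigma)=(a,b,s)$, and apply (2) to each of the $n$ step lengths that make up $b-a$. This gives (7) once $G/\nu\le\eta n$.

For (8), note that $s'\ge\hat s/2\ge s/2$. Hence $\Phi(b,s')\le\Phi(b,s)+O(b^r)$, and $a'\le y$ for $y=b+2Ks'$. Apply (9) to $(b,y,s')$, using $s'g(\rho(y,s'))\le Gy/\nu$. This yields $\Phi(a',s')\le\Phi(b,s)+O((b+\hat s)^r)$. The other term of $F'$ is at most $B(a'+s')^r$. ∎

*Lemma 4:* Let $\kappa=(1-4\eta)/(1+\eta)$. For sufficiently large $m$, there is a constant $C_1$, independent of $\tau$ and $H$, such that
$$\mathbb E[F'-F+\kappa\ell]\le(\Gamma^r+C_1)W+C_1\varepsilon^r+C_1\mathbf 1\{M^ks>h\}. \tag{10}$$

*Proof:* We distinguish three cases.

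a) *The block is not quiet.* Then $b+\hat s\le Cw$. By (7) and (8), $F'-F+\kappa\ell\le\Gamma^rW+Cw^r$, which suffices.

b) *The block is quiet and $a\le s/2$.* Then $b\le s$, so $F=As^r$ and $\Phi(b,s)=0$. Lemma 2(a) gives $\mathbb E\hat s^r\le(1+o(1))s^r$.

A hold is impossible. A lock gives $F'\le A(\hat s^r/2+\varepsilon^r)$. By (8), faults contribute $O(M^{-4r}B)s^r=o(s^r)$ to $\mathbb EF'$. Finally, $\ell\le A\hat s^r/4$. Therefore
$$\mathbb E[F'+\ell]\le(3/4+o(1))As^r+A\varepsilon^r\le F+A\varepsilon^r.$$

c) *The block is quiet and $a>s/2$.* Then $s<2b$ and $b\le2$. Put $F_0=F(b,s)$. By Young's inequality,
$$B(b^r-a^r)\le rBb^{r-1}w\le\eta nb^r+Cw^r.$$
Together with (7), this gives $F'-F+\kappa\ell\le\Gamma^rW+Cw^r+Z$, where
$$Z=F'-F_0+\kappa\ell+n(g'(\rho_b)-1+2\eta)b^r.$$
By (8), $Z\le C$ always. So we may assume that $M^ks\le h$, and it suffices to show that $\mathbb EZ\le0$.

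The first scale of the climb that is at least $b$, if there is one, is at most $Mb$. Lemma 2(a) therefore gives
$$\mathbb E[\hat s^r;\,\hat s\ge b]\le2M^rb^r\Pr(\hat s\ge b). \tag{11}$$
There are four possible outcomes.

1) *A fault.* By (8), $Z\le O(B)(b+\hat s)^r$. By Lemma 2(c) and (11), the contribution to $\mathbb EZ$ is at most $O(M^{-4r}BM^r)b^r=o(b^r)$.

2) *A lock.* Here $F'\le A\hat s^r$ and $F_0\ge(B-2^rA)b^r$, so
$$Z\le-Bb^r+O(n)(b^r+\hat s^r).$$
When $\hat s\ge b$ a hold is impossible, and so $\Pr(\hat s\ge b)\le2\Pr(\text{lock})$. By (11),
$$\mathbb E[Z;\text{lock}]\le(-B+O(nM^r))\,b^r\Pr(\text{lock})\le-\eta nb^r\Pr(\text{lock}).$$

3) *A hold with $\hat s\ge e^{\nu n}s$.* Here $F'\le F(b,\hat s)$. Since $\hat s\le\min(b,h)$, we have $0\le\rho(b,\hat s)\le\rho_b-n$. Using $g''\le G/\tau\le\eta/n$ and $\hat s\ge2s$, we obtain
$$F'-F_0\le-n(g'(\rho_b)-\eta)b^r-A\hat s^r/2.$$
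Also $\kappa\ell\le(1-4\eta)nb^r+A\hat s^r/4$. Adding gives $Z\le-\eta nb^r$.

4) *Any other hold.* Here $F'\le F(b,\hat s)\le F_0$ and $\hat s<b$, so $Z\le O(n)b^r$. By Lemma 2(b), the contribution is at most $o(n)b^r$.

Outcomes 2 and 3 have total probability $1-o(1)$. Hence $\mathbb EZ\le(-\eta+o(1))nb^r\le0$. ∎

*Proof of Theorem 1:* Fix $m$ as in Lemma 4, and put
$$H=\max(2^r,C_1/\eta),\qquad\tau=\max\left(\frac{nG}\eta,\frac{\ln(T/V)}{r\nu}\right).$$
Extend the path as a constant so as to complete the last block, and index the blocks by $i=1,\dots,I$. To sum (10), we must control three effects of the changing floor.

a) *The sum of the floors.* Summing (5), and using $\varepsilon_1^r=\zeta$ and $s_i^r\le\ell_i$, gives
$$\sum_i\varepsilon_i^r\le1+\frac1H\sum_i\ell_i.$$

b) *The changes of $h$.* Put
$$z_i=\ln\frac{\varepsilon_{i+1}^r}{(1-\zeta)\varepsilon_i^r}\ \ge\ \ln\left(1+\frac{\zeta s_i^r}{H\varepsilon_i^r}\right)\ge0.$$
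Telescoping gives $\sum_iz_i\le\ln(2^r/\zeta)+2\zeta T\le C\ln T$. Since $a'\le1$, replacing $h_i$ by $h_{i+1}$ increases the potential by at most $Gz_i/(r\nu)$. These increases total at most $C\ln T$.

c) *The blocks with $M^ks_i>h_i$.* In such a block, $s_i^r/\varepsilon_i^r\ge M^{-kr}T/V$. Hence $z_i\ge C^{-1}\min(1,(\ln T)/V)$, and there are at most $C(V+\ln T)$ such blocks.

The potential starts at $2^rA$ and is nonnegative. Summing (10) therefore gives
$$(\kappa-\eta)\,\mathbb E\sum_i\ell_i\le\Gamma^rV+C(V+\ln T).$$
By the definitions of $\Gamma$, $\tau$ and $\nu$,
$$\Gamma^r\le\left(\frac{(1+\eta)c_r\ln(T/V)}{(1-\eta)^2D}\right)^r+C.$$
Taking $\eta$ small in terms of $\eta_0$ proves (6). ∎

*Remark 1:* If the floor is frozen at some $\varepsilon\in(0,1]$, the scheme runs forever without knowing $T$, as the HSSL does. Take the least $\tau\ge nG/\eta$ with $h\ge2M^k$. The indicator in (10) then vanishes. Summing (10) shows that, for all $T$ and $V$, the expected cost is at most
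$$(1+\eta_0)V\big(c_r\,r\ln(1/\varepsilon)/D\big)^r+C(V+T\varepsilon^r+1).$$

## V. Optimality of the Solution

### A. A Lower Bound for Arbitrary Questions

We now give the LM more power. At time $t$ it announces $x_t$, and then asks, free of charge, any yes/no question about $(\lambda_1,\dots,\lambda_t)$. The answer is flipped independently with probability $q$. This includes every LM that uses the plain Oracle.

*Theorem 2:* Fix $r\ge1$ and $p\in(1/2,1)$. As $V\to\infty$ and $T/V\to\infty$, every such LM, even if randomized and informed of $T$, $V$ and $p$, has expected cost at least
$$(1-o(1))\,V\big(c_r\ln(T/V)/D\big)^r$$
on some path of variation at most $V$.

*Proof:* Fix $\eta\in(0,1)$ and a map $\varphi$ as in Lemma 1(a). Put $L=\ln(T/V)$ and $e_\varphi=\int(\varphi')^r\ge1$. In this proof, let
$$\tau=\lfloor(1-\eta)L/D\rfloor,\qquad N=\lfloor V\tau^{r-1}/e_\varphi\rfloor,\qquad J=\lfloor T/(N\tau)\rfloor.$$
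Then $N\to\infty$ and $J\ge\lfloor e^L/\tau^r\rfloor$.

Take $N$ consecutive frames, each made of $J$ slots of $\tau$ steps. Fix a unit segment in $X$. In each frame the point begins at one end $o$ of the segment. It crosses to the other end during one slot, chosen uniformly and independently, and otherwise rests. At step $l$ of the crossing, its distance from $o$ is $\varphi(l/\tau)$. By Jensen's inequality each crossing has variation at most $e_\varphi\tau^{1-r}$, so the total is at most $V$.

Fix a frame, and condition on all that precedes it and on the LM's random seed. Let $P_i$ be the law of the responses when the crossing is in slot $i$, and $P_0$ their law if the point stays at $o$. Let $\mathcal A_i$ be the event that $\|x_t-o\|>\eta$ at some time in slot $i$.

The laws $P_i$ and $P_0$ agree before slot $i$. Their log-likelihood ratio at the end of that slot is a sum of $\tau$ bounded terms, each with conditional $P_i$-mean 0 or $D$. By Azuma's inequality, it exceeds $(1-\eta/2)L$ with $P_i$-probability $o(1)$. Thus, uniformly in $i$ and in the conditioning,
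$$P_i(\mathcal A_i)\le e^{(1-\eta/2)L}P_0(\mathcal A_i)+o(1). \tag{12}$$

Let $S=\sum_{i\le(1-\eta)J}P_0(\mathcal A_i)$. Each of these slots precedes the crossing with probability at least $\eta$. So the expected cost of the frame is at least $\eta^{r+1}S$.

Either this is at least $\tau$, or $S<\tau/\eta^{r+1}$. In the second case, (12) gives
$$\frac1J\sum_{i\le(1-\eta)J}P_i(\mathcal A_i)\le O(\tau^{r+1}e^{-\eta L/2})+o(1)=o(1).$$
Then, with probability at least $1-\eta-o(1)$, the LM stays within $\eta$ of $o$ throughout the crossing. In both cases the expected cost of the frame is at least
$$(1-\eta-o(1))\,\tau\int_0^1(\varphi-\eta)_+^r.$$

Summing over the frames, some path has expected cost at least
$$(1-\eta-o(1))\,V\tau^r\,\frac{\int(\varphi-\eta)_+^r}{\int(\varphi')^r}.$$
Let $\eta\to0$ and apply Lemma 1(a). ∎

Since $\ln T\le V+\ln(T/V)$, the last term of (6) is of lower order in this regime. Theorems 1 and 2 therefore prove (1).

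### B. Changing Convex Criteria

*Corollary 1:* Fix $d$, $p\in(1/2,1)$ and $\mu\in(0,1]$. Let $f_1,\dots,f_T$ be $\mu$-strongly convex functions on $\mathbb R^d$, fixed in advance, with 1-Lipschitz gradients. Suppose that their minimizers $\lambda_t$ lie in $X$ and satisfy $\sum\|\lambda_{t+1}-\lambda_t\|^2\le V$. The LM sees only the sign of $-\langle u_t,\nabla f_t(x_t)\rangle$, with zero counted as $+$, flipped independently with probability $q$. As $V\to\infty$ and $T/V\to\infty$, the minimax value of $\mathbb E\sum_t(f_t(x_t)-f_t(\lambda_t))$ is
$$\left(\frac2{\pi^2}+o(1)\right)\frac{V\ln^2(T/V)}{D^2}.$$

*Proof:* For $x\ne\lambda_t$, the angle between $-\nabla f_t(x)$ and $\lambda_t-x$ has cosine at least $\mu$. So the responses form a $(p,\alpha)$-Oracle with $\alpha=\sqrt{1-\mu^2}$. Since $f_t(x)-f_t(\lambda_t)\le\|x-\lambda_t\|^2/2$, Theorem 1 with $r=2$ gives the upper bound. Theorem 2, applied to $f_t(x)=\|x-\lambda_t\|^2/2$, gives the lower bound. ∎

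### C. Unknown and Deceptive Environments

*Corollary 2:* Suppose that decisive questions are answered correctly with conditional probability exactly $p$, where $p$ is an unknown member of a known compact subset of $(0,1)\setminus\{1/2\}$. For each $\eta_0>0$, one LM, which knows $T$ but neither $V$ nor $p$, satisfies (6) with the true value of $D$.

*Proof:* Since $X$ has diameter 1, a probe at scale 2 is always decisive, with correct answer $-$. Repeating it $C\ln T$ times estimates $p$ to any fixed accuracy, with probability at least $1-1/T$. If the estimate is below $1/2$, reverse all later responses. This leaves $D$ unchanged.

A sufficiently accurate estimate selects, from a fixed finite grid, a value $p'$ with $1/2<p'\le\max(p,1-p)$ and with $D(p')/D(p)$ as close to 1 as desired. Run the scheme for $p'$ and apply Theorem 1. Every step has bounded cost, so the estimation and its failure event add at most $C\ln T$. ∎

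## VI. Comparison With Existing Solutions

1) The analysis in [1] concerns a fixed point and requires $p>(\sqrt5-1)/2$. Theorem 1 covers arbitrary paths fixed in advance and every $p\in(1/2,1)$. It also lets the effectiveness vary with time, as in [4], provided that it stays at least $p$.

2) Locating a fixed point is governed by capacity [10], whereas tracking in our regime is governed by $D$. At $p=0.8$, these are about 0.19 and 0.83 nats per response, respectively.

3) Our scheme is designed to establish the limit, and we report no simulations. The constant $C$ in (6) is very large, and grows rapidly with $d$ and as $\alpha\to1$. We do not claim that the scheme outperforms the HSSL at practical horizons.

## VII. Conclusion

We have determined, to first order, the minimax cost of following a moving point from noisy directional responses, when its variation is large in total but small per step. The leading term depends on the Oracle only through $D$. It is the same in every fixed dimension, and causal feedback codes cannot reduce it.

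Three questions remain open. The first is the second-order term, and its dependence on the dimension. The second is the exact order for a perfect Oracle, for which Theorem 1 gives $o(V\ln^r(T/V))$. The third is the corresponding law when the effectiveness tends to $1/2$ near the point.
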